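# Tight Average-Case Lower Bounds for Learned Indexes under Arbitrary Data and Query Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index predicts the rank of a query in a sorted array and corrects the prediction by local search. Croquevielle, Sokolovskii and Heinis showed that an index with $K$ constant or linear pieces needs $\Omega(\log(n/K))$ time on some dataset and some query. We determine the *average* search cost on i.i.d. keys, for every key distribution and every query distribution.

Our lower bound holds for any family of comparison-based indexes of pseudo-dimension $d$, including piecewise polynomials and neural networks with unbounded precision. The average cost is at least $\frac12\Lambda_{O(d\log^* n)}-O(1)$, where $\Lambda_K$ is a logarithmic quantization error of the workload with $K$ points. An index storing $K$ integers attains $\frac12\Lambda_K+O(1)$, and the factor $\log^* n$ is necessary. When keys and queries share a continuous distribution, the optimum is $\frac12\log_2(n/d)\pm O(1)$, whatever that distribution is.

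The proof shows that every trained index is matched, on almost all queries, by one that stores a few exact ranks. From this we also obtain two-sided bounds for piecewise model classes, and the minimax cost over Sobolev classes of distributions up to an additive constant.

## 1 Introduction

Point and range queries on an ordered attribute reduce to locating a value in a sorted array. A B-tree does this without using any regularity of the keys. A learned index [14, 11] fits a model to the rank function, evaluates it at the query, and searches near the predicted position. The basic theoretical question is how much search a model of a given size can save.

Croquevielle, Sokolovskii and Heinis [8] approached this question by studying how well the model approximates the cumulative distribution function (CDF) of the keys. For piecewise linear models, their $\Omega(\log(n/K))$ bound uses a CDF constructed against $K$, a particular dataset, and a particular query. It leaves open the situation for which learned indexes are designed: typical data, a distribution that the model fits well, and a possibly skewed workload to which the index is tuned.

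We settle this situation. The obstacle to fast search turns out to be the sampling noise, which [8] treats as an error term. We show that a model can do essentially nothing about this noise except cancel it at a few points.

Section 2 reviews earlier work and describes our results, and Section 3 fixes the model. Section 4 develops the general lower bound and shows that it is tight. Sections 5 and 6 treat piecewise models and smooth distributions, and Section 7 discusses limitations. Proofs not given in the text are in the appendices.

## 2 Related Work and Contributions

Let $X_1,\dots,X_n$ be keys with CDF $F$, and let $\mathbf{rank}(q)=|\{i:X_i\le q\}|$. A predictor $h$ has error $\varepsilon(q)=|h(q)-\mathbf{rank}(q)|$. Logarithms are in base 2.

On the side of upper bounds, Zeighami and Shahabi [17] obtained sublogarithmic expected query time, and Croquevielle et al. [9] obtained constant expected time with linear space. Ferragina, Lillo and Vinciguerra [10] showed that a linear segment with maximum error $\varepsilon$ covers on the order of $\varepsilon^2$ random keys. Chen and Zhang [6] recently found the limiting constant for optimal segments. The same square-root law governs free-knot spline approximation of Brownian motion in $L^p$ [7], and it is the origin of the factor $\frac12$ in our results. These works concern splines under the maximum norm or a Lebesgue $L^p$ norm. A lower bound in such a norm does not bound the average of $\log(1+\varepsilon)$, which is what exponential search pays.

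On the side of lower bounds, Zeighami and Shahabi [18] bound the number of bits needed to reach a given accuracy on all datasets. Alpay and Sarıoğlu [2] express the query time of a routed architecture, for a fixed dataset and workload, through the entropy left after prediction. Their bound in terms of the error radius needs an additional assumption on the spread of the residual ranks. In approximation theory, Maiorov and Ratsaby [15] proved $L^p$ lower bounds for approximating Sobolev classes by arbitrary classes of bounded pseudo-dimension; see also [1]. We take from them the use of pseudo-dimension as the measure of size.

The closest work is [8], whose framework we use. With $R_{K,\mathcal L}(F)$ denoting the best $L^1$ error of a $K$-piece approximation of $F$, its basic estimate is
$$\mathbb E[\varepsilon]\ \ge\ nR_{K,\mathcal L}(F)-\sqrt{\pi n/2}.\tag{1}$$
This is vacuous when the model represents $F$ exactly. The logarithmic bounds of [8] all hold for a selected dataset, and they average over queries only for piecewise constant models. That paper asks for an average-case analysis of binary search and for wider classes of indexes.

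Our main result, Theorem 6, answers both questions. It averages over data and queries, makes no assumption on either distribution, covers every model of bounded pseudo-dimension, and has a matching upper bound. Theorem 9 replaces (1) by two-sided bounds in which approximation error and sampling noise *add*. Theorem 10 strengthens the $\Omega(\log(n/K))$ bound of [8] to an average-case bound with leading constant 1, for arbitrary models.

## 3 Preliminaries

### 3.1 Data and Query Distributions

Let $n\ge4$. The keys are i.i.d. with an arbitrary CDF $F$, and the query $q$ is drawn independently from an arbitrary probability measure $\mu$. We write $\mathbb E_X$ and $\mathbb E_q$ for the two expectations. As in [8], all quantities that we integrate are assumed measurable.

Write $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform on $[0,1]$. For $x\in[0,n]$ put
$$N(x)=|\{i:nU_i\le x\}|,\qquad Z(x)=N(x)-x .$$
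The *expected rank* of $q$ is $x(q)=nF(q)$, and $\mathbf{rank}(q)=N(x(q))$. Since increments of $N$ are binomial,
$$\mathbb E_X\big[(Z(x)-Z(p))^2\big]\le|x-p|.\tag{2}$$

Let $\nu$ be the law of $x(q)$. We call the workload *$\kappa$-regular* if $\nu(I)\le\kappa|I|/n$ for every interval $I$. This holds when $F$ is continuous and $d\mu\le\kappa\,dF$. In particular, the *matched* case $d\mu=dF$ with continuous $F$ is 1-regular.

A finite set $P\subset[0,n]$ is called a set of *anchors*. Let $p(q)$ be the point of $P\cup\{0,n\}$ nearest to $x(q)$, with ties broken to the left, and let $D_P(q)=|x(q)-p(q)|$. The map $q\mapsto p(q)$ is a step function with at most $|P|+2$ pieces. Define
$$\Lambda_K=\inf_{|P|\le K}\mathbb E_q\log(1+D_P(q)),\qquad V_K=\inf_{|P|\le K}\mathbb E_q\sqrt{D_P(q)} .$$
Both are deterministic. The first is a regularized form of the geometric mean quantization error of Graf and Luschgy [12].

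### 3.2 Computational Model

As in [8], routing and model evaluation are free, and only the local search is charged. The search accesses the sorted array $A$ through tests "$A[i]\le q$". The outcome of such a test is determined by $\mathbf{rank}(q)$. An index with parameters $\theta$ therefore has a well-defined cost $T_\theta(q,r)$ on a query $q$ of rank $r$.

Recall that the *pseudo-dimension* of a class of real functions $f$ is the VC dimension of the sets $\{(z,t):f(z)\le t\}$. Reversing the inequality or making it strict gives the same number.

**Definition 1.** An *index family of dimension at most $d$*, for an integer $d\ge1$, is a class $\mathcal T=\{T_\theta\}$ of functions $\mathbb R\times\{0,\dots,n\}\to[0,\infty)$ that has pseudo-dimension at most $d$ and satisfies
$$|\{r:T_\theta(q,r)\le t\}|\le2^{t+1}\qquad\text{for all }\theta,\ q\text{ and }t\ge0.\tag{3}$$

Every correct comparison search satisfies (3), since a binary tree has at most $2^t$ leaves of depth at most $t$. We abbreviate $T_\theta(q)=T_\theta(q,\mathbf{rank}(q))$ and study
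$$\mathrm{OPT}(\mathcal T)=\mathbb E_X\Big[\inf_\theta\mathbb E_q\,T_\theta(q)\Big].$$
Thus training has unlimited resources and full knowledge of the keys, $F$ and $\mu$. Except in Section 6, the family itself may also depend on $F$ and $\mu$.

### 3.3 Learned Indexes as Index Families

Let $\mathcal L$ be an $m$-dimensional linear space of functions that contains the constants. Let $\mathcal I_{K,\mathcal L}$ consist of the predictors that agree with a member of $\mathcal L$ on each of at most $K$ freely chosen intervals partitioning the query domain. As in [8], put $R_{K,\mathcal L}(F)=\inf_{h\in\mathcal I_{K,\mathcal L}}\mathbb E_q|F(q)-h(q)|$.

**Proposition 2.** *Let $\mathcal H$ be a class of predictors of pseudo-dimension at most $d_0$, where $d_0\ge1$.*

*(a) The functions $\log(1+|h(q)-r|)$, $h\in\mathcal H$, form an index family of dimension at most $10d_0$.*

*(b) Any comparison search whose decision tree is determined by $q$ and by $h(q)$ rounded to $\{0,\dots,n\}$ gives a family of dimension $O(d_0\log n)$.*

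*(c) Any comparison-based index stored in $B\ge1$ bits gives a family of dimension at most $B$.*

*(d) The class $\mathcal I_{K,\mathcal L}$ has pseudo-dimension $O(mK)$.*

A ReLU architecture with $W$ weights and $L$ layers has pseudo-dimension $O(WL\log W)$ [4], so it is covered as well. Clipping predictions to $[0,n]$ does not increase the pseudo-dimension.

Part (a) handles the three searches of [8]. Linear search costs $\Theta(1+\varepsilon)$. Exponential search costs between $\log(1+\varepsilon)-O(1)$ and $2\log(1+\varepsilon)+O(1)$. Binary search among $M$ candidate ranks makes at least $\lfloor\log M\rfloor$ comparisons on every outcome. If the candidate range contains the rounded prediction and the answer, then $2M\ge1+\varepsilon$, so the cost is at least $\log(1+\varepsilon)-2$ on each query.

## 4 General Framework for Lower Bounds

An index that stores $N(p)$ for each anchor $p$ can predict $\mathbf{rank}(q)$ to within about $\sqrt{D_P(q)}$. It then needs about $\frac12\log(1+D_P(q))$ comparisons. We measure the *gain* of an arbitrary index over this benchmark by
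$$G_{\theta,P}(q)=\Big(\tfrac12\log(1+D_P(q))-T_\theta(q)\Big)^+ .$$
Our aim is to find, for every $\theta$, a small set $P$ for which the gain is small. There are three steps.

(a) We attach to each query a window of length proportional to $4^{T_\theta(q)}$. This is the distance over which the noise reaches the accuracy $2^{T_\theta(q)}$ of the index.

(b) We show that a family of dimension $d$ is unlikely to make $4d$ given windows disjoint.

(c) We deduce that fewer than $4d$ points meet almost all windows. These points are the anchors.

### 4.1 From Dimension to Overlapping Windows

The first lemma is a symmetrization bound with a large ghost sample, a device familiar from the theory of $\varepsilon$-nets [13].

**Lemma 3.** *Let $Y_1,\dots,Y_{2d}$ be independent random elements with finite ranges. Let $\mathcal S$ be a set system of VC dimension at most $d$ such that $\mathbb P(Y_i\in S)\le\alpha$ for all $i$ and all $S\in\mathcal S$. Then some $S\in\mathcal S$ contains all the $Y_i$ with probability at most $(100\alpha)^d$.*

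For $0<\delta\le1$, define the *window* $W_\theta(q)$ as the closed interval with center $x(q)$ and radius $\delta^{-2}4^{T_\theta(q)}$. Call queries $q_1,\dots,q_{4d}$ *separated* if, for some $\theta$, their windows are pairwise disjoint and contained in $(0,n)$.

**Lemma 4.** *Any fixed $4d$ queries are separated with probability at most $(350\delta)^d$ over the keys.*

Both lemmas are proved in Appendix B.

### 4.2 From Windows to Anchors

**Theorem 5 (Anchor theorem).** *Let $F$ and $\mu$ be arbitrary, let $\mathcal T$ have dimension at most $d$, and let $0<\eta<1$. With probability at least $1-\eta^d$ over the keys, every $\theta$ has a set $P$ of fewer than $4d$ anchors such that*
$$\mu\{q:G_{\theta,P}(q)>5\log(8/\eta)\}\le\eta .$$

*Proof.* Put $\delta=\eta^5/20000$ and $\tau=\eta/(4d)$. Fix the keys and $\theta$, and for an interval $J$ let
$$\omega(J)=\mu\{q:W_\theta(q)\subseteq J\cap(0,n)\}.$$
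We use a weighted form of the classical greedy algorithm for piercing intervals. Start with $p_0=0$. Let $p_i$ be the smallest $p\le n$ with $\omega((p_{i-1},p])\ge\tau$, and stop if there is none. Windows are closed, so $\omega((p_{i-1},p])$ is right-continuous in $p$ and has left limit $\omega((p_{i-1},p))$. Hence the minimum is attained, and $\omega((p_{i-1},p_i))\le\tau$.

Suppose the process stops with $P=\{p_1,\dots,p_j\}$, where $j<4d$. A window that avoids $P\cup\{0,n\}$ lies in one of $j+1$ gaps, so the queries with such windows have mass at most $(j+1)\tau\le\eta$. Every other query satisfies $1+D_P(q)\le2\delta^{-2}4^{T_\theta(q)}$, and therefore
$$G_{\theta,P}(q)\le\tfrac12+\log(1/\delta)\le5\log(8/\eta).$$

It remains to bound the probability of the event $\mathcal E$ that the process reaches $p_{4d}$ for some $\theta$. Draw $4d$ independent queries from $\mu$. On $\mathcal E$, their windows for that $\theta$ fall one into each of the intervals $(p_{i-1},p_i]\cap(0,n)$, $i\le 4d$, with probability at least $(4d)!\,\tau^{4d}\ge(\eta/e)^{4d}$. The queries are then separated. By Fubini's theorem and Lemma 4,
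$$\mathbb P(\mathcal E)\,(\eta/e)^{4d}\le(350\delta)^d .$$
Since $350e^4<20000$, we get $\mathbb P(\mathcal E)\le\eta^d$. ∎

### 4.3 Bounds on Query Time

Applying Theorem 5 at $O(\log^*n)$ values of $\eta$ gives the lower bound in our main result. The proofs for this subsection are in Appendix C.

**Theorem 6 (Main theorem).** *Let $F$ and $\mu$ be arbitrary. All constants below are absolute.*

*(a) Every index family $\mathcal T$ of dimension at most $d$ satisfies, with $K=O(d\log^*n)$,*
$$\mathbb E_X\Big[\sup_\theta\inf_{|P|\le K}\mathbb E_q\,G_{\theta,P}(q)\Big]=O(1).\tag{4}$$
*Consequently,*
$$\mathrm{OPT}(\mathcal T)\ \ge\ \tfrac12\Lambda_{K}-O(1).$$
*It also satisfies $\mathrm{OPT}(\mathcal T)\ge\frac12\Lambda_{4d}-10\log\log n-16$.*

*(b) For every $K\ge1$ there is an index that stores $K$ integers and whose number of comparisons is bounded by a family $\mathcal T$ of dimension at most $2K$ with*
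$$\mathrm{OPT}(\mathcal T)\ \le\ \tfrac12\Lambda_K+12 .$$

One consequence concerns the step function $h(q)=N(p(q))$. Its expected error at $q$ is $D_P(q)$. By Jensen's inequality, step functions with $K+2$ pieces therefore achieve average logarithmic error at most $\Lambda_K$. So for every $F$ and $\mu$, a model of pseudo-dimension $d$ improves on step functions with $O(d\log^*n)$ pieces by at most a factor of two in this measure, up to an additive constant.

The factor $\log^*n$ in part (a) cannot be replaced by any $o(\log^*n)$.

**Proposition 7.** *There is $c>0$ with the following property. For all large $n$ and uniform keys, there are a workload $\mu$ and a predictor class $\mathcal H$ of pseudo-dimension 1 such that*
$$\mathbb E_X\inf_{h\in\mathcal H}\mathbb E_q\log(1+\varepsilon(q))\ \le\ \tfrac12\Lambda_{\lfloor c\log^*n\rfloor}-c\log^*n .$$

For regular workloads this factor disappears.

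**Corollary 8.** *Let the workload be $\kappa$-regular, let $\mathcal T$ have dimension at most $d$, and put $\lambda=\frac12\log\frac n{\kappa d}$. Then*
$$\mathbb E_X\sup_\theta\mathbb E_q(\lambda-T_\theta(q))^+\le42,\qquad\text{and so}\qquad\mathrm{OPT}(\mathcal T)\ge\tfrac12\log\frac n{\kappa d}-42 .$$

Equally spaced anchors give $\Lambda_K\le\log(1+n/K)$. In the matched case, the best cost in dimension $2\le d\le n$ is therefore $\frac12\log(n/d)\pm O(1)$ for every continuous $F$.

Table 1 compares our bounds, including those of the next two sections, with [8].

**Table 1.** Lower bounds on search cost. Every entry in the last column averages over both data and queries. The quantities $\Psi$ and $K'$ are given in Section 5.

| Setting | Bound in [8] | This paper |
|---|---|---|
| Any family, any $F,\mu$ | none | $\frac12\Lambda_{O(d\log^*n)}-O(1)$ |
| Any family, matched queries | none | $\frac12\log(n/d)-O(1)$ |
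| $K$ pieces, exponential or binary search, any $F,\mu$ | $\log(nR_{K,\mathcal L}-\sqrt{\pi n/2})$, worst data and query | $\Psi_{K'}-O(1)$ |
| $K$ constant pieces, exponential search, densities bounded above and below | $C_1\log(n/K)-O(1)$ with $C_1<10^{-3}$, worst data | $\log(n/K)-O(1)$ |
| $K$ pieces, linear search, any $F,\mu$ | $nR_{K,\mathcal L}-\sqrt{\pi n/2}$ | $\Omega(nR_{K',\mathcal L}+V_{K'})$ |
| Hardest Lipschitz CDF | $\Omega(\log(n/K))$, worst data and query | $\log(n/d)-O(1)$, any family |

## 5 Lower Bounds for Piecewise Models

The index of Theorem 6(b) evaluates $F$ exactly. A predictor in $\mathcal I_{K,\mathcal L}$ must also approximate $F$. The following deterministic quantity accounts for both difficulties:
$$\Psi_K=\inf_{g\in\mathcal I_{K,\mathcal L},\ |P|\le K}\mathbb E_q\log\Big(1+|nF(q)-g(q)|+\sqrt{D_P(q)}\Big).$$
Up to constant factors and additive constants, the optimal average costs of exponential and linear search are
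$$E^{\log}_K=\mathbb E_X\inf_{h\in\mathcal I_{K,\mathcal L}}\mathbb E_q\log(1+\varepsilon(q)),\qquad E^{\rm lin}_K=\mathbb E_X\inf_{h\in\mathcal I_{K,\mathcal L}}\mathbb E_q\,\varepsilon(q).$$

**Theorem 9.** *Let $F$ and $\mu$ be arbitrary.*

*(a) $E^{\log}_{2K+1}\le\Psi_K$, and $E^{\log}_K\ge\Psi_{K'}-O(1)$ with $K'=O(mK(\log^*n)^2)$.*

*(b) For a $\kappa$-regular workload, $E^{\log}_K\ge\Psi_{2K+1}-O(1+\log(\kappa m))$.*

*(c) $E^{\rm lin}_{2K+1}\le nR_{K,\mathcal L}(F)+V_K$, and $1+E^{\rm lin}_K=\Omega\big(nR_{K',\mathcal L}(F)+V_{K'}\big)$ with $K'=O(mK)$.*

The proof is in Appendix D. For the lower bounds, we take a trained predictor and subtract the noise at its anchors. What remains is a good approximation of $nF$.

As an example, take constant pieces and a $\kappa$-regular workload. Since $g$ has at most $K$ values, $\mu\{|nF-g|\le s\}\le2\kappa Ks/n$ for all $s\ge0$. Hence
$$\Psi_K\ge\int_0^1\log\frac{un}{2\kappa K}\,du=\log\frac n{2e\kappa K},$$
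which gives the fourth row of Table 1.

For matched queries, the same tail estimate applied to $D_P$ gives $V_K=\Omega(\sqrt{n/K})$. Linear search then costs $\Omega(\sqrt{n/(mK)})$, even when $R_{K,\mathcal L}(F)=0$.

## 6 Lower Bounds for Smooth Distributions

We now fix the index family first and ask for its hardest distribution. For an integer $\beta\ge1$, let $\mathcal F_\beta$ consist of the CDFs $F\in W^{\beta,\infty}([0,1])$ with $F(0)=0$ and $F(1)=1$ for which the derivatives of $F(q)-q$ of orders $1,\dots,\beta$ are bounded in absolute value by $\frac12$. Thus $\mathcal F_1$ consists of the distributions with densities in $[\frac12,\frac32]$.

**Theorem 10.** *Let queries be matched, or uniform on $[0,1]$. For every family $\mathcal T$ of dimension at most $d$ there is $F\in\mathcal F_\beta$ with*
$$\mathrm{OPT}(\mathcal T)\ \ge\ \max\Big\{\log\frac n{d^\beta},\ \frac12\log\frac nd\Big\}-O_\beta(1).$$
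*Conversely, let $K\le n$. Indexes with $K$ polynomial pieces of degree $\beta-1$, with a suitable search, give a family of dimension $O(\beta K)$ whose cost is at most $\max\{\log(n/K^\beta),\frac12\log(n/K)\}+O(1)$ for every $F\in\mathcal F_\beta$.*

The proof is in Appendix E. Like the adversarial CDF of [8], our construction places bumps on a grid. We give them random amplitudes and superimpose all finer grids, which keeps the loss additive.

The proof does not use the width inequality of [8, Lemma 6], on which the bounds there for degree above one rest. That inequality fails in general when the partition may depend on the target. For instance, the functions $\mathbf 1_{[a,1]}$ are represented exactly by two constant pieces, yet their two-dimensional Kolmogorov width in $L^1([0,1])$ is positive. Theorem 10 establishes the intended conclusion about query time for every fixed degree.

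## 7 Discussion and Conclusions

The conclusion of [8] was that a learned index needs nearly linear space to beat logarithmic search time in the worst case. Corollary 8 shows that the same holds on typical inputs. For matched queries and any continuous distribution, average cost $o(\log n)$ requires dimension $n^{1-o(1)}$, and constant average cost requires dimension $\Omega(n)$. For skewed workloads, Theorem 6 shows that the possible savings are governed by how well the workload can be quantized.

The results have three limitations. First, the upper bounds count comparisons with the array and exclude routing. Second, the constants are large and have not been optimized. Third, as in [8], the search only compares the query with the keys it reads. Some restriction of this kind is necessary, since interpolation search takes $\Theta(\log\log n)$ expected probes on uniform keys with no index at all [16].

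We do not know whether $(\log^*n)^2$ can be reduced in Theorem 9(a). It would also be useful to have an anchor theorem for dependent keys and for indexes maintained under updates.

## Appendix A. Proof of Proposition 2

We use two standard facts [3]. By Sauer's lemma, a set system of VC dimension at most $d$ has at most $(eM/d)^d$ traces on $M\ge d$ points. A linear space of functions of dimension $d$ has pseudo-dimension $d$.

(a) At most $2^{t+1}-1$ integers lie within $2^t-1$ of $h(q)$, which gives (3). The condition $\log(1+|h(q)-r|)\le t$ is the conjunction of two threshold conditions on $h(q)$. There are therefore at most $(eM/d_0)^{2d_0}$ traces on $M\ge d_0$ triples $(q,r,t)$. This is less than $2^M$ for $M=10d_0$.

(b) The rounded predictions at $M$ queries are determined by $Mn$ threshold conditions. If $M\ge d_0$ triples are shattered, then $2^M\le(eMn/d_0)^{d_0}$, so $M=O(d_0\log n)$.

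(c) The family has at most $2^B$ members.

(d) A partition into $K$ intervals splits $M\ge mK$ sorted points in at most $\binom{M+K}K\le(2eM/K)^K$ ways. For a fixed splitting, the vectors of predicted values lie in a linear space of dimension at most $mK$. Shattering therefore requires
$$2^M\le\Big(\frac{2eM}K\Big)^K\Big(\frac{eM}{mK}\Big)^{mK}\le\Big(\frac{2eM}{mK}\Big)^{2mK},$$
so $M=O(mK)$. ∎

## Appendix B. Proofs from Section 4.1

*Proof of Lemma 3.* We may assume $0<\alpha<1$. Let $R=\lceil1/\alpha\rceil$. Form an array of independent entries whose $i$th row consists of $R$ copies of $Y_i$, and mark one uniformly random entry in each row. Let $\mathcal E$ be the event that some $S\in\mathcal S$ contains all marked entries. Its probability is the one we must bound. Let $\mathcal E'$ be the event that some such $S$ contains at most $6d$ entries in total.

On $\mathcal E$, choose $S$ as a function of the marked entries. The expected number of unmarked entries in $S$ is at most $2d(R-1)\alpha\le2d$. By Markov's inequality it exceeds $4d$ with probability at most $\frac12$. Thus $\mathbb P(\mathcal E')\ge\mathbb P(\mathcal E)/2$.

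Now condition on the array. The system has at most $(2eR)^d$ traces on it. Consider a trace with $a_i$ entries in row $i$, where $\sum_ia_i\le6d$. It contains all marks with probability $\prod_i(a_i/R)\le(3/R)^{2d}$, by the AM–GM inequality. Hence
$$\mathbb P(\mathcal E)\le2(18e/R)^d\le(100\alpha)^d .\qquad∎$$

*Proof of Lemma 4.* Put $x_i=x(q_i)$. Let $2a_i$ be the distance from $x_i$ to the nearest of $0$, $n$ and the $x_j$ with $j\ne i$. If $\theta$ separates the queries, then $\delta^{-2}4^{T_\theta(q_i)}\le2a_i$ for all $i$. We may therefore assume $2a_i\ge\delta^{-2}$, and separation implies
$$T_\theta(q_i)\le t_i:=\log\big(\delta\sqrt{2a_i}\big)\qquad\text{for all }i.\tag{5}$$

The intervals $J_i=(x_i-a_i,x_i+a_i]$ are disjoint and lie in $[0,n]$. Let $n_i$ be the number of points $nU_j$ in $J_i$, so that $\mathbb E\,n_i=2a_i$. Call $i$ *light* if $n_i<a_i$.

The total count in $2d$ given intervals is binomial with mean at least $2d/\delta^2$. If all of them are light, this count is below half its mean. By the Chernoff bound, this has probability at most $e^{-d/(4\delta^2)}\le(4\delta^2)^d$. There are at most $16^d$ choices of intervals, so $2d$ or more indices are light with probability at most $(64\delta^2)^d$.

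Condition on the counts in all the $J_i$ and in all the gaps of $[0,n]$ that they leave. Suppose that fewer than $2d$ indices are light, and select $2d$ others. Each $N(x_i-a_i)$ is now fixed, and the differences $N(x_i)-N(x_i-a_i)$ are independent $\mathrm{Bin}(n_i,\frac12)$ variables. For a selected $i$, every value has probability at most $n_i^{-1/2}\le a_i^{-1/2}$. By (3), for each fixed $\theta$, the conditional probability that $T_\theta(q_i)\le t_i$ is at most
$$2^{t_i+1}a_i^{-1/2}=2\sqrt2\,\delta .$$

Apply Lemma 3 to the selected triples $Y_i=(q_i,\mathbf{rank}(q_i),t_i)$ and the sets $\{(q,r,t):T_\theta(q,r)\le t\}$. It shows that (5) holds for some $\theta$ with conditional probability at most $(283\delta)^d$. Finally, $(64\delta^2)^d+(283\delta)^d\le(350\delta)^d$. ∎

## Appendix C. Proofs from Section 4.3

*Proof of Theorem 6(a).* The gain never exceeds $b_0=\log n$. Define
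$$\eta_i=b_i^{-2},\qquad b_{i+1}=5\log(8/\eta_i)=15+10\log b_i,$$
and let $k$ be the first index with $b_k<256$. For $i<k$ we have $b_{i+1}\le b_i/2$, so $\sum_{i<k}1/b_i\le1/128$. Also $b_{i+2}\le\log b_i$ whenever $b_i\ge2^{128}$, so $k=O(\log^*n)$.

Let $\mathcal E_i$ be the event that the conclusion of Theorem 5 fails for $\eta_i$. It has probability at most $\eta_i$. Given the keys and $\theta$, let $P_i$ be the set supplied by that theorem, or the empty set on $\mathcal E_i$. Put $P=\bigcup_{i<k}P_i$, so that $|P|\le4dk$. Adding anchors cannot increase the gain, and hence
$$\mu\{G_{\theta,P}>b_{i+1}\}\le\eta_i+\mathbf 1_{\mathcal E_i}.$$
Every $G\in[0,b_0]$ satisfies $G\le b_k+\sum_{i<k}b_i\mathbf 1[G>b_{i+1}]$. Therefore
$$\mathbb E_q\,G_{\theta,P}\le b_k+\sum_{i<k}b_i(\eta_i+\mathbf 1_{\mathcal E_i}).$$
The right side does not depend on $\theta$, and its expectation is at most $256+2\sum_{i<k}1/b_i\le257$. This proves (4). The bound on $\mathrm{OPT}$ follows from $T_\theta\ge\frac12\log(1+D_P)-G_{\theta,P}$.

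The same argument with the single value $\eta_0$ uses fewer than $4d$ anchors. Its expected gain is at most $b_1+2/b_0\le10\log\log n+16$. ∎

*Proof of Theorem 6(b).* We use exponential search [5] with an initial step $w\ge1$. For $i=0,1,\dots$, test with two comparisons whether $|\mathbf{rank}(q)-h(q)|\le2^iw$. At the first success, finish by binary search. At that point $i\le1+\log(1+\varepsilon/w)$, and there are at most $2^{i+2}w$ candidates. The number of comparisons on a query of rank $r$ is thus at most
$$\log w+3\log\big(1+|h(q)-r|/w\big)+8.\tag{6}$$
This expression satisfies (3), because it bounds the depths in a decision tree.

Fix $P$ with $|P|\le K$ and $\mathbb E_q\log(1+D_P)\le\Lambda_K+1$. The parameters are $(\theta_p)_{p\in P}$, with the fixed values $\theta_0=0$ and $\theta_n=n$. Let $T_\theta$ be (6) with
$$h(q)=\theta_{p(q)}+x(q)-p(q),\qquad w=\sqrt{1+D_P(q)}.$$
Each condition $T_\theta(q,r)\le t$ confines a single parameter to an interval. Three intervals on a line produce at most seven membership patterns. A shattered set therefore has at most two triples per parameter, and the dimension is at most $2K$.

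Choose $\theta_p=N(p)$. By (2), $\mathbb E_X\varepsilon(q)\le w$. Jensen's inequality gives $\mathbb E_XT_\theta(q)\le\frac12\log(1+D_P(q))+11$. Averaging over $q$ finishes the proof. ∎

*Proof of Proposition 7.* We construct a class in which the position of one stored rank encodes all earlier stored ranks.

**Step 1: The workload.** Let the keys be uniform on $[0,n]$, so that $x(q)=q$. For $k\ge1$ define
$$m_1=1,\qquad m_{l+1}=4^{(k+1)m_l+1},\qquad \Gamma_l=\{4^j:km_l<j\le(k+1)m_l\}\quad(1\le l\le k).$$
For $l\ge2$ we have $m_l\ge2k+4$, so $m_{l+1}\le2^{m_l^2}\le2^{2^{m_l}}$. Thus $\log^*m_{k+1}=O(k)$, and we can choose $k=\Omega(\log^*n)$ with $m_{k+1}\le n$.

Give each point $4^j\in\bigcup_l\Gamma_l$ mass $1/j$, and call these points *atoms*. The sets $\Gamma_l$ are disjoint and each has mass at most $1/k$. Put the remaining mass at $0$. Let $M$ be the number of atoms.

The intervals $(x/2,3x/2)$ around the atoms $x$ are disjoint and lie in $(0,n)$. Any $K$ anchors miss at least $M-K$ of them. If the interval around $4^j$ is missed, then $\frac12\log(1+D_P(4^j))\ge j-\frac12$. Hence
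$$\tfrac12\Lambda_K\ge M-K-\tfrac12.\tag{7}$$

**Step 2: The predictors.** For $l<k$ we have $\sum_{x\in\Gamma_l}(2x+1)\le m_{l+1}=|\Gamma_{l+1}|$. So there is an injection $\varphi_l$ from $\{(x,v):x\in\Gamma_l,\ v\in\{0,\dots,2x\}\}$ into $\Gamma_{l+1}$.

A *chain* is a sequence $(x_l,v_l)_{l\le k}$ with $x_l\in\Gamma_l$, $v_l\in\{0,\dots,2x_l\}$, and $x_{l+1}=\varphi_l(x_l,v_l)$ for $l<k$. Its predictor has $h(x_l)=v_l$ for all $l$, and $h(q)=q$ elsewhere. Let $\mathcal H$ be the class of these predictors. It contains the identity.

Suppose that two pairs $(x,t)$ and $(x',t')$ are shattered. Then $x$ and $x'$ must be distinct atoms, say $x\in\Gamma_l$ and $x'\in\Gamma_{l'}$ with $l'\le l$. One of the two labels at $(x,t)$ forces $h(x)\ne x$, and hence $x_l=x$. By injectivity this determines all earlier pairs of the chain, and so it determines $h(x')$. This contradicts shattering, so $\mathcal H$ has pseudo-dimension 1.

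**Step 3: The cost.** The identity has no error at $0$. At an atom $x=4^j$ its logarithmic error is at most $j+\log(1+|Z(x)|/2^j)$, and the second term has expectation at most 1 by (2). The first term contributes exactly 1 per atom to the $\mu$-average.

By Chebyshev's inequality, $N(x)\le2x$ holds at all atoms with probability at least $1-\sum_{j\ge1}4^{-j}=\frac23$. On this event there is a chain with $v_l=N(x_l)$ for all $l$, and its predictor is exact at $k$ atoms. Otherwise we use the identity. The expected cost is at most $M-\frac23k+1$. By (7), this is at most $\frac12\Lambda_{\lfloor k/3\rfloor}-\frac k3+\frac32$, and the claim follows from $k=\Omega(\log^*n)$. ∎

*Proof of Corollary 8.* Apply Theorem 5 with $\eta=2^{-j}$, $j\ge1$. For any set $P$ of fewer than $4d$ anchors, regularity gives
$$\mu\{D_P\le\eta n/(8\kappa d)\}\le\eta.$$
Outside this set and the exceptional set of the theorem,
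$$T_\theta(q)\ge\lambda-\tfrac{11}2\log(8/\eta)\ge\lambda-6(j+3).$$
Adding the failure probability, we obtain $\mathbb E_X\sup_\theta\mu\{\lambda-T_\theta>6(j+3)\}\le3\cdot2^{-j}$. The claim follows from the inequality $y^+\le24+6\sum_{j\ge1}\mathbf 1[y>6(j+3)]$. ∎

## Appendix D. Proof of Theorem 9

The anchors in (4) depend on the keys, so (2) cannot be applied to them directly. The next lemma deals with this. Put
$$\varrho(x,p)=\frac{|Z(x)-Z(p)|}{\sqrt{1+|x-p|}} .$$
For fixed $x$ and $p$ we have $\mathbb E_X\varrho^2\le1$, and $\varrho\le n$ always.

**Lemma 11.** *For every $M\ge1$ there is a random variable $\Xi$ with $\mathbb E_X\Xi=O(1)$ and the following property. Every set $P$ of at most $M$ anchors has a superset $P'$ of size $O(M\log^*n)$ whose nearest-anchor map $p'$ satisfies*
$$\mathbb E_q\log\big(1+\varrho(x(q),p'(q))\big)\le\Xi .$$

*Proof.* Let $s_0=64$ and $s_{i+1}=2^{\sqrt{s_i}}$. These are increasing powers of 4. Let $k=O(\log^*n)$ be the first index with $s_k\ge n$.

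Let $Q_i$ consist of $0$, $n$ and the quantiles $\inf\{z:\nu([0,z])\ge l/(Ms_i)\}$ for $0<l<Ms_i$. The sets $Q_i$ are nested. Call the open intervals between consecutive points of $Q_i$ the *$i$-blocks*. Each $i$-block has $\nu$-mass at most $1/(Ms_i)$. The closure of an $(i-1)$-block contains at most $s_i/s_{i-1}+1\le s_i$ points of $Q_i$.

Let $\varrho_0(x)$ be the maximum of $\varrho(x,p)$ over the at most two points $p\in Q_0$ nearest to $x$. For $i\ge1$, let $\varrho_i(x)$ be the maximum over the points of $Q_i$ in the closure of the $(i-1)$-block containing $x$, or $0$ if there is no such block. These functions do not depend on $P$. Bounding a maximum of squares by their sum gives $\mathbb E_X\varrho_i(x)\le\sqrt{s_i}$.

Given $P$, let $O_i$ be the union of the $i$-blocks that meet $P$. Then $O_0\supseteq\dots\supseteq O_k$ and $\nu(O_i)\le1/s_i$. Let $P'$ consist of $P$, $Q_0$ and the endpoints of all these blocks for $0\le i\le k$. It has $O(M\log^*n)$ points, and $P'\subseteq Q_i\cup O_i$ for every $i$.

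Let $p'$ be the point of $P'$ nearest to $x$. If $x\notin O_i$, then $p'\notin O_i$, since an endpoint of the block containing $p'$ would be closer to $x$. Thus $p'\in Q_i$. If $x\in O_{i-1}$, then $p'$ lies in the closure of the $(i-1)$-block of $x$, since both endpoints of that block are in $P'$.

It follows that $\varrho(x,p')\le\varrho_0(x)$ outside $O_0$, and that $\varrho(x,p')\le\varrho_i(x)$ on $O_{i-1}\setminus O_i$. On $O_k$ we use $\varrho\le n$. Since $\log(1+y)\le\log s_i+2y/s_i$ for $y\ge0$, we may take
$$\Xi=\log s_0+\sum_{i=1}^k\frac{\log s_i}{s_{i-1}}+\sum_{i=0}^k\frac2{s_i}\int\varrho_i\,d\nu+\frac{\log(1+n)}{s_k}.$$
Its expectation is at most $7+3\sum_is_i^{-1/2}=O(1)$. ∎

*Proof of Theorem 9.* Adding or subtracting the step function $Z(p(q))$ maps $\mathcal I_{K,\mathcal L}$ into $\mathcal I_{K+|P|+1,\mathcal L}$. If $h(q)=g(q)+Z(p(q))$, then
$$h(q)-\mathbf{rank}(q)=\big(g(q)-x(q)\big)-\big(Z(x(q))-Z(p(q))\big).\tag{8}$$

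**Upper bounds.** Fix $g\in\mathcal I_{K,\mathcal L}$ and $P$ with $|P|\le K$. By (8) and (2), the corresponding $h\in\mathcal I_{2K+1,\mathcal L}$ satisfies
$$\mathbb E_X\varepsilon(q)\le|g(q)-x(q)|+\sqrt{D_P(q)}.$$
This gives the upper bound in (c). With Jensen's inequality, it also gives the one in (a).

**Lower bound in (a).** By Proposition 2, the costs $T_h=\log(1+\varepsilon)$ form a family of dimension at most $d$, where $K\le d=O(mK)$. Take any $h\in\mathcal I_{K,\mathcal L}$ and any anchors $P$, and put $g(q)=h(q)-Z(p(q))$. Writing $\varrho=\varrho(x(q),p(q))$, we get from (8)
$$1+|g-x|+\sqrt{D_P}\ \le\ (1+\varepsilon)+(1+\varrho)\sqrt{1+D_P}\ \le\ 2(1+\varrho)(1+\varepsilon)\,2^{G_{h,P}} .$$
Hence, for every realization of the keys,
$$\Psi_{K+|P|+1}\le\mathbb E_q\log(1+\varepsilon)+1+\mathbb E_q\,G_{h,P}+\mathbb E_q\log(1+\varrho).\tag{9}$$
Choose $O(d\log^*n)$ anchors within 1 of the infimum in (4), and enlarge them by Lemma 11. This does not increase the gain. The last two terms of (9) are then bounded, uniformly in $h$, by random variables of expectation $O(1)$. Taking the infimum over $h$ and then the expectation proves (a).

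**Lower bound in (b).** Use (9) with $K$ equally spaced anchors. They are deterministic, so the last term has expectation at most 1. Since $D_P\le n/K$ and $T_h\ge0$,
$$G_{h,P}\le\tfrac12+\tfrac12\log(\kappa d/K)+(\lambda-T_h)^+,$$
with $\lambda$ as in Corollary 8. That corollary completes the proof.

**Lower bound in (c).** Put $M=16d$ and $V=V_M$. We first show that $1+E_K^{\rm lin}=\Omega(V)$, and may assume $V>0$. We use a partition into pieces of equal error, as is customary for free knots [7]. Let
$$w(a,b)=\int\sqrt{\big(\min\{x-a,\,b-x\}\big)^+}\,d\nu(x).$$
This is continuous and nondecreasing in $b$, and $w(a,a)=0$. Starting from $z_0=0$, choose $z_1<\dots<z_M\le n$ with $w(z_{i-1},z_i)=V/M$. The construction cannot fail. Indeed, if $w(z_j,n)<V/M$ for some $j<M$, then the anchors $z_1,\dots,z_j$ would give $\mathbb E_q\sqrt{D_P}<V$.

Let $\sigma(q)=\sqrt{\min\{x(q)-z_{i-1},\,z_i-x(q)\}}$ when $x(q)\in(z_{i-1},z_i)$, and let $\sigma(q)=0$ otherwise. Then $d\mu'=\sigma\,d\mu/V$ is a probability measure that gives each of the $M$ intervals mass $1/M$.

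Apply Theorem 5 to $\mu'$ with $\eta=\frac14$. With probability at least $\frac34$, every $h$ has a set $P$ of fewer than $4d$ anchors such that $1+\varepsilon\ge2^{-25}\sqrt{D_P}$ on a set of $\mu'$-mass at least $\frac34$. The intervals that meet $P$ have total mass at most $\frac14$, and on the others $\sqrt{D_P}\ge\sigma$. So $\mathbb E_q(1+\varepsilon)\ge2^{-26}V$ on this event, and $1+E_K^{\rm lin}=\Omega(V)$.

Finally, apply (8) with a deterministic set $P$ of at most $M$ anchors. Together with (2), it gives
$$nR_{K+M+1,\mathcal L}(F)\le E_K^{\rm lin}+\mathbb E_q\sqrt{D_P}.$$
The infimum of the right side over $P$ is $E_K^{\rm lin}+V=O(1+E_K^{\rm lin})$. This proves (c) with $K'=K+M+1$. ∎

## Appendix E. Proof of Theorem 10

**Upper bound.** Split $[0,1]$ into $K$ equal intervals. On the interval with left endpoint $a$, use
$$h(q)=\mathbf{rank}(a)+n\sum_{i=1}^{\beta-1}\frac{F^{(i)}(a)}{i!}(q-a)^i .$$
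Put $w=n/K^\beta+\sqrt{n/K}\ge1$. Taylor's theorem and (2) give $\mathbb E_X\varepsilon(q)\le\frac32w$, so the cost (6) has expectation at most $\log w+O(1)$. This cost is a fixed increasing function of $\varepsilon$, and its dimension is $O(\beta K)$ by Proposition 2.

**Lower bound.** Every $F\in\mathcal F_\beta$ gives a 2-regular workload, so Corollary 8 supplies the term $\frac12\log(n/d)$. It remains to obtain the term $\lambda'=\log(n/d^\beta)$.

**Step 1: A random CDF.** Let $\psi(u)=(u(1-u))^\beta$ on $[0,1]$, and $\psi=0$ elsewhere. Put $c=1/(4\max_{1\le i\le\beta}\|\psi^{(i)}\|_\infty)$. At level $j\ge0$, split $[0,1]$ into cells of length $\ell_j=1/(d2^j)$, and let $a_I$ be the left endpoint of cell $I$. With independent $\xi_I$ uniform on $[-1,1]$, set
$$F(q)=q+c\sum_{j\ge0}2^{-j}\ell_j^\beta\sum_{I\text{ at level }j}\xi_I\,\psi\Big(\frac{q-a_I}{\ell_j}\Big).$$
Level $j$ contributes at most $2^{-j}/4$ to each derivative of order $1,\dots,\beta$, so $F\in\mathcal F_\beta$. Probabilities below are over $F$ and the keys.

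**Step 2: Anticoncentration at one level.** Fix $j\ge3$ such that $t_j=\lambda'-(2\beta+4)j\ge0$. In particular $n/d\ge2^{6j}$. From now on, cells are those of level $j$.

Call a cell *light* if its number of keys $n_I$ is below $n\ell_j/4$. The mean of $n_I$ is at least $n\ell_j/2$. By Chebyshev's inequality, a cell is light with probability at most $8/(n\ell_j)\le8\cdot2^{-j}$.

Call $q$ *central* if its cell is not light and $q$ is at distance at least $2^{1-j}\ell_j$ from both endpoints of the cell. The remaining queries have expected Lebesgue measure at most $12\cdot2^{-j}$. For a central $q\in I$ we have $\psi((q-a_I)/\ell_j)\ge2^{-\beta j}$.

Condition on the coefficients of all other levels and on all the counts $n_I$. The cell probabilities do not depend on the coefficients of level $j$. These coefficients therefore remain independent and uniform, and different cells are conditionally independent.

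For a central $q\in I$, the value $\mathbf{rank}(a_I)$ is fixed, and $\mathbf{rank}(q)-\mathbf{rank}(a_I)$ is $\mathrm{Bin}(n_I,\pi)$ with $\pi$ an affine function of $\xi_I$. The cell has probability at most $\frac32\ell_j$, so $\pi$ is uniform on an interval of length at least $c\,2^{-(\beta+1)j}\ell_j^{\beta-1}$. Recall that $\int_0^1\binom Mr\pi^r(1-\pi)^{M-r}d\pi=1/(M+1)$. Every value of $\mathbf{rank}(q)$ thus has conditional probability at most
$$\frac{4\cdot2^{(\beta+1)j}}{c\,n\ell_j^\beta}=\frac4c\,2^{(2\beta+1)j-\lambda'} .$$
By (3), for each fixed $\theta$, the event $T_\theta(q)\le t_j$ has conditional probability at most $\alpha=(8/c)2^{-3j}$.

**Step 3: Uniformity in $\theta$.** Let $\mathcal E$ be the event that, for some $\theta$, the central queries with $T_\theta(q)\le t_j$ have Lebesgue measure at least $2^{2-j}$. Draw $2d$ independent uniform queries. On $\mathcal E$, each falls in this set, and in a cell not yet visited, with probability at least $2^{2-j}-2d\ell_j=2^{1-j}$.

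Lemma 3 applies to any fixed $2d$ central queries in distinct cells. By Fubini's theorem,
$$\mathbb P(\mathcal E)\,2^{2d(1-j)}\le(100\alpha)^d .$$
So $\mathbb P(\mathcal E)\le\min\{1,(200\cdot2^{-j}/c)^d\}\le200\cdot2^{-j}/c$. Removing the conditioning and adding the queries that are not central, we obtain
$$\mathbb E\,\sup_\theta\mathrm{Leb}\{q:T_\theta(q)\le t_j\}=O_\beta(2^{-j}).$$
This also holds when $t_j<0$, since the set is then empty.

**Step 4: Summing over levels.** Pointwise,
$$(\lambda'-T_\theta)^+\le(2\beta+4)\Big(3+\sum_{j\ge3}\mathbf 1[T_\theta\le t_j]\Big).$$
Therefore $\mathbb E\sup_\theta\int_0^1(\lambda'-T_\theta(q))^+dq=O_\beta(1)$. Some realization of $F$ satisfies the same bound with the expectation taken over the keys alone. Both query distributions have density at most $\frac32$, so for this $F$ we have $\mathrm{OPT}(\mathcal T)\ge\lambda'-O_\beta(1)$. ∎
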